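# Scale Mixtures Rank the Concave Surrogates for Uniform Low-Tubal-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang *et al.* (2022) proposed a family of nonconvex surrogates of the tubal rank, listed eight penalties that generate it, and stated that its null space conditions are weaker than that of the tensor nuclear norm (t-TNN). We ask how these surrogates compare with one another. For any fixed number $n_3\ge2$ of frontal slices, we prove that the null space condition of a concave penalty $\phi$ implies that of $\psi$, for all slice sizes, ranks, and operators, if and only if $\psi$ is a limit of positive combinations of dilates of $\phi$. Consequently, capped $L_1$, SCAD, MCP, Laplace, Geman, and logarithm form a strict chain that lies *below* the t-TNN. The maximal penalties are exactly the powers $x^p$, $0\le p\le1$, which are pairwise incomparable. We also determine, up to rounding, the worst-case loss in recoverable tubal rank relative to the t-TNN. For seven of the eight penalties it is a factor $(n_3+1)/2$. The results concern global minimizers and uniform recovery.

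**Index Terms**—Low-tubal-rank tensor recovery, nonconvex surrogate, null space property, recovery theory, scale mixture.

## I. INTRODUCTION

Color images, videos, and other multiway data are often close to tensors of low tubal rank, a notion derived from the tensor singular value decomposition (t-SVD) [2]. The standard convex way to recover such a tensor from linear measurements is to minimize the t-TNN [3]. Wang *et al.* [1] replace it by the model

$$\min_{\mathcal X}\ \Psi(\mathcal X):=\frac1{n_3}\sum_{i,j}\psi(\sigma_{ij}(\mathcal X)),\quad\text{s.t. }\Phi(\mathcal X)=\mathcal T,\tag{1}$$

where $\psi$ is concave and $\sigma_{ij}$ is the $i$th largest singular value of the $j$th Fourier slice. The choice $\psi(x)=x$ gives the t-TNN.

Table II of [1] offers eight nonconvex choices of $\psi$. Each has its own null space property (NSP), and [1, Th. 7] states that all of these are implied by the NSP of the t-TNN. This raises a question: *when can one penalty be replaced by another without losing uniform recovery?*

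For matrices, seven of the eight penalties have the same null space constant as the nuclear norm, and the remaining one, $L_p$, can only improve as $p$ decreases. We show that a second frontal slice changes the answer completely.

### A. Related Works

*1) Models:* Concave functions of singular values were treated in a unified way for matrices in [4]. Tensor versions include the t-Schatten-$p$ norm [5], model (1), and recent regression estimators [6].

*2) Theories:* For sparse vectors, Gribonval and Nielsen [7] showed that $\psi$ is at least as good as $\phi$ if $\psi/\phi$ is nonincreasing. Chen and Gu [8] identified the null space constant of weakly convex penalties with that of $L_1$. Liu *et al.* [9] gave further comparison rules, including rules based on limiting behavior under scaling, and Tran and Webster [10] treated nonseparable penalties. The concave Mirsky inequality [11]–[13] carries the separable theory to matrices. For the tubal rank, the only general comparison we know of is [1, Th. 7]. It is correct for $n_3=1$, but we show that it is false for every $n_3\ge2$.

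*3) Tools:* Closed convex hulls of dilates were used by Lindenstrauss and Tzafriri [14] to study Orlicz spaces, and the fixed-point argument for Theorem 3 is theirs. Our separation step is the usual duality for integral orders [15]. Several popular penalties are known to be Bernstein functions [16], and factorization of probability laws is a classical subject [17]. What is new is that these structures exactly determine the comparison of tensor recovery models.

### B. Our Contributions

First, for $n_3\ge2$, we characterize the dimension-free implications among the NSPs of concave penalties (Theorem 1). When an implication fails, it fails for an operator with an order-optimal number of measurements and, for long tubes, already at tubal rank one.

Second, for penalties with finite initial slope and slow variation at infinity, we identify this order with divisibility of probability laws (Theorem 2). This ranks all the penalties of [1], for all parameter values (Corollary 2).

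Third, we show that the unimprovable penalties are the powers, and that success and failure of $L_p$ can be prescribed on any two disjoint compact sets of exponents (Theorem 3).

Fourth, we give the sharp replacement for [1, Th. 7], up to rounding (Theorem 4).

### C. Organization

Section II fixes notation. Section III states the comparison theorem, Section IV ranks the penalties, and Section V quantifies the loss relative to the t-TNN. Section VI gives examples and Section VII concludes. The proofs are in the appendixes.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

The Fourier slices of $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ are the frontal slices of its DFT along the third mode. A list of slices comes from a real tensor exactly when the first is real and slices $j$ and $n_3+2-j$ are conjugate for $j\ge2$. The tubal rank is the largest rank of a Fourier slice. We put $\sigma_{ij}=0$ for $i>\min\{n_1,n_2\}$ and write $\mathcal N(\Phi)$ for the null space of $\Phi$.

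Let $\mathsf P$ be the cone of concave functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$, under pointwise convergence. A *penalty* is a nonzero element of $\mathsf P$. This includes the functions allowed in [1], the identity, and $x^0:=\mathbf 1_{\{x>0\}}$, which gives the average rank. Every $g\in\mathsf P$ is nondecreasing and $g(x)/x$ is nonincreasing, so

$$\min\{1,x\}\,g(1)\le g(x)\le\max\{1,x\}\,g(1).\tag{2}$$

By Tychonoff's theorem, $\{g\in\mathsf P:g(1)=1\}$ is compact.

### B. Null Space Framework

Define the head and tail of a tensor by

$$\operatorname{hd}_r^g(\mathcal H)=\sum_j\sum_{i\le r}g(\sigma_{ij}(\mathcal H)),\qquad \operatorname{tl}_r^g(\mathcal H)=\sum_j\sum_{i>r}g(\sigma_{ij}(\mathcal H)).$$

**Definition 1 (Null Space Constant):** For a penalty $\psi$ and $r\ge1$,

$$\theta_r^\psi(\Phi)=\sup_{\mathcal H\in\mathcal N(\Phi)\setminus\{0\}}\frac{\operatorname{hd}_r^\psi(\mathcal H)}{\operatorname{tl}_r^\psi(\mathcal H)}\in[0,\infty].$$

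The NSP in [1, eq. (19)] is the condition $\theta_r^\psi\le1$.

We say that $\psi$ *recovers tubal rank $r$* if every $\mathcal X$ of tubal rank at most $r$ is the unique minimizer of (1) with $\mathcal T=\Phi(\mathcal X)$. It *fails at tubal rank $r$* if some such $\mathcal X$ is not a minimizer.

We need two known facts. The first is essentially [1, Th. 6], and the second is the argument of [7].

**Lemma 1:** The penalty $\psi$ recovers tubal rank $r$ if and only if $\operatorname{hd}_r^\psi<\operatorname{tl}_r^\psi$ on $\mathcal N(\Phi)\setminus\{0\}$. It fails at tubal rank $r$ if and only if $\theta_r^\psi(\Phi)>1$.

**Lemma 2:** If a finite sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$ satisfies $\sum_{i\le s}\sigma_i\le\varepsilon\sum_{i>s}\sigma_i$, then $\sum_{i\le s}g(\sigma_i)\le\varepsilon\sum_{i>s}g(\sigma_i)$ for all $g\in\mathsf P$.

## III. COMPARISON OF CONCAVE SURROGATES

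**Definition 2 (Dominance):** Fix $n_3$. We write $\phi\preceq\psi$, and say that $\psi$ dominates $\phi$, if $\theta_r^\phi(\Phi)\le1$ implies $\theta_r^\psi(\Phi)\le1$ for all $n_1,n_2,r$, and $\Phi$. We write $\phi\sim\psi$ if the converse also holds, and $\phi\prec\psi$ if it does not.

**Definition 3 (Scale Mixtures):** For a nonempty set $\mathsf A$ of penalties, $K(\mathsf A)$ is the closure in $\mathsf P$ of the finite sums

$$\sum_l c_l\,\phi_l(s_lx),\qquad \phi_l\in\mathsf A,\quad c_l\ge0,\quad s_l>0.$$

**Theorem 1 (Comparison):** Let $\mathsf A$ be a nonempty set of penalties.

1) If a penalty $\psi$ belongs to $K(\mathsf A)$, then $\theta_r^\psi(\Phi)\le\sup_{\phi\in\mathsf A}\theta_r^\phi(\Phi)$ for every $r$ and $\Phi$.

2) Let $\mathsf B$ be a nonempty compact set of penalties disjoint from $K(\mathsf A)$. There are constants $c,C>0$ and $\theta<1$, depending only on $\mathsf A$ and $\mathsf B$, with the following property. Suppose that
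$$n_3\ge2,\qquad rn_3\ge C,\qquad n\ge Crn_3,\qquad R=r+\lfloor crn_3\rfloor.$$
Then some linear $\Phi:\mathbb R^{n\times n\times n_3}\to\mathbb R^M$ with $M\le CRnn_3$ satisfies
$$\theta_R^\phi(\Phi)\le\theta\ \text{ for all }\phi\in\mathsf A,\qquad\theta_r^\psi(\Phi)>1\ \text{ for all }\psi\in\mathsf B.$$

Since $\theta_r^\phi\le\theta_R^\phi$, taking single penalties for $\mathsf A$ and $\mathsf B$ answers our question.

**Corollary 1:** For every $n_3\ge2$, we have $\phi\preceq\psi$ if and only if $\psi\in K(\phi)$.

*Remark 1:* The case $r=1$ gives a dichotomy. Either $\psi$ never has a larger null space constant than $\phi$, or, for all large $n_3$, there is an operator for which $\phi$ recovers tubal rank proportional to $n_3$ while $\psi$ fails at tubal rank one.

*Remark 2:* The number of measurements in part 2) has optimal order. The tensors supported on $R$ horizontal slices form a subspace of dimension $Rnn_3$ and have tubal rank at most $R$, so $M\ge Rnn_3$ is necessary.

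The difference from matrices has a simple source. In one matrix, every singular value in the head is at least as large as every one in the tail. In a tensor, the head of one slice can interlace arbitrarily with the tail of another.

## IV. RANKING OF THE PENALTIES

### A. Saturating Penalties

**Definition 4 (Saturating Penalty):** A penalty $\psi$ is *saturating* if $\psi'(0):=\lim_{x\downarrow0}\psi(x)/x$ is finite and $\psi(tx)/\psi(t)\to1$ as $t\to\infty$ for every $x>0$.

The right derivative of such a penalty decreases to zero. Hence there is a random variable $T_\psi\in(0,\infty)$, unique in law, such that

$$\mathbb P(T_\psi>x)=\frac{\psi'_+(x)}{\psi'(0)},\qquad\psi(x)=\psi'(0)\,\mathbb E\min\{x,T_\psi\}.\tag{3}$$

Thus $\psi$ is an averaged capped $L_1$ penalty with a random cap. All entries of [1, Table II] except $L_p$ are saturating. Table I lists them up to the rescaling $\psi\mapsto a\psi(b\,\cdot)$, which does not change $\theta^\psi_r$. This removes all parameters except the shape parameter $\gamma>1$ of SCAD.

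**TABLE I. Saturating penalties and their random caps**

| Penalty | Law of $T_\psi$ |
|---|---|
| Capped $L_1$ | constant |
| SCAD$_\gamma$ | uniform on $[1,\gamma]$ |
| MCP | uniform on $[0,1]$ |
| ETP, Laplace | $\mathbb P(T>x)=e^{-x}$ |
| Geman | $\mathbb P(T>x)=(1+x)^{-2}$ |
| Logarithm | $\mathbb P(T>x)=(1+x)^{-1}$ |

**Theorem 2 (Dominance Is Divisibility):** Let $n_3\ge2$, and let $\phi$ be saturating.

1) A penalty $\psi$ dominates $\phi$ if and only if
$$\psi(x)=ax+bx^0+\int_{(0,\infty)}s\,\phi(x/s)\,d\mu(s)\tag{4}$$
for some $a,b\ge0$ and some nonnegative measure $\mu$.

2) If $\psi$ is saturating, then $\phi\preceq\psi$ if and only if $T_\psi\overset{d}{=}S\,T_\phi$ for a positive random variable $S$ independent of $T_\phi$.

3) If $\psi$ is saturating, then $\phi\sim\psi$ if and only if $\psi$ is a rescaling of $\phi$.

By part 3), the tensor NSP determines a saturating penalty up to rescaling. For $n_3=1$, in contrast, all saturating penalties have the null space constant of the nuclear norm, by Lemma 2 and part 1) of Theorem 1.

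**Corollary 2 (The Eight Penalties):** For all $n_3\ge2$, $\gamma>1$, and $0\le p\le1$,

$$\text{Capped }L_1\prec\text{SCAD}_\gamma\prec\text{MCP}\prec\text{ETP}\sim\text{Laplace}\prec\text{Geman}\prec\text{Logarithm}\prec x^p.$$

Moreover, $\text{SCAD}_\gamma\preceq\text{SCAD}_\delta$ if and only if $\delta=\gamma^k$ for a positive integer $k$.

The case $p=1$ shows that, for seven of the eight penalties, the NSP is strictly *more* demanding than that of the t-TNN.

*Remark 3:* For $\phi(x)=1-e^{-x}$, formula (4) is the Lévy–Khintchine representation of Bernstein functions. For $\phi(x)=x/(1+x)$, it is Löwner's representation of nonnegative operator monotone functions on $(0,\infty)$; see [18, Chs. 3, 6, and 12]. Thus, for $n_3\ge2$, a penalty dominates Laplace exactly when it is a Bernstein function, and dominates Geman exactly when it is operator monotone.

### B. Maximal Penalties

Call $\psi$ *maximal* if no penalty strictly dominates it.

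**Theorem 3 (Powers):** Let $n_3\ge2$.

1) Every penalty is dominated by some $x^p$ with $0\le p\le1$. The maximal penalties are exactly the positive multiples of these powers, and distinct powers are incomparable.

2) Let $A,B\subset[0,1]$ be disjoint nonempty compact sets. For all sufficiently large $r$, there is an operator on tensors with $n_3$ slices for which $x^p$ recovers tubal rank $r$ for every $p\in A$ and fails at tubal rank $r$ for every $p\in B$.

In particular, no nonlinear concave penalty dominates the t-TNN. For matrices, the exponents satisfying the NSP form an interval starting at zero, if there are any. For tensors, success and failure can alternate arbitrarily many times as $p$ decreases.

## V. SHARP GUARANTEE RELATIVE TO THE t-TNN

Measure the nonlinearity of a penalty by

$$\kappa(\psi)=\sup_{0<x<t}\left(\frac{\psi(x)}{\psi(t)}-\frac xt\right)\in[0,1].$$

It vanishes only for linear penalties. For saturating penalties $\kappa=1$, as one sees by taking $x=\varepsilon t$, then $t\to\infty$ and $\varepsilon\to0$. For $0<p<1$, we have $\kappa(x^p)=(1-p)p^{p/(1-p)}$.

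**Theorem 4 (Loss in Tubal Rank):** Let $\psi$ be a penalty, and let $R\ge r\ge1$ be integers.

1) If $2(R-r)\ge\kappa(\psi)(n_3-1)r$, then $\psi$ recovers tubal rank $r$ whenever the t-TNN recovers tubal rank $R$.

2) If $2(R-r)+1<\kappa(\psi)(n_3-1)r$, then there is an operator on $\mathbb R^{k\times k\times n_3}$, with $k\le2R+(n_3-1)r$, for which the t-TNN recovers tubal rank $R$ and $\psi$ fails at tubal rank $r$.

Up to rounding, the worst-case ratio $R/r$ is therefore

$$1+\frac{n_3-1}{2}\,\kappa(\psi).$$

This is $(n_3+1)/2$ for the seven saturating penalties. It is $(n_3+7)/8$ for $L_{1/2}$, the penalty used in the real-data experiments of [1].

*Remark 4:* The expected inequality $\theta_r^\psi\le\theta_r^{\rm id}$ does hold if $\mathcal N(\Phi)$ is invariant under cyclic shifts of the frontal slices. In that case, the component of a null tensor on each conjugate pair of frequencies is again a null tensor, so Lemma 2 applies slice by slice. The loss requires an operator that couples frequencies.

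## VI. EXAMPLES

*1) Three Slices:* Let $\mathcal N(\Phi)$ be spanned by the real $3\times3\times3$ tensor with Fourier slices

$$9I_3,\qquad\operatorname{diag}(4,0,0),\qquad\operatorname{diag}(4,0,0).$$

For $r=1$, the t-TNN has head $17$ and tail $18$, so it recovers tubal rank one. For $L_{1/2}$, the head is $7$ and the tail is $6$. For any saturating penalty, the ratio of head to tail tends to $3/2$ along large multiples of this tensor. Thus all eight penalties, with $p=1/2$ and arbitrary other parameters, fail for this one operator. This is an explicit counterexample to [1, Th. 7].

*2) Video Size:* Take the size $144\times176\times100$ used in [1]. Let $\mathcal N(\Phi)$ be spanned by the tensor whose first Fourier slice is $200I_{143}$ and whose other Fourier slices are $I_2$, all padded with zeros. Since $71\cdot200+198<72\cdot200$, the t-TNN recovers tubal rank $71$. Every saturating penalty has $\theta_2^\psi\ge200/141$ and fails at tubal rank $2$.

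## VII. CONCLUSION

With at least two frontal slices, the NSPs of concave surrogates are ordered exactly by scale mixing. The saturating penalties in common use form a strict chain below the t-TNN, and the powers are the maximal elements.

These are worst-case statements about global minimizers. They do not contradict the favorable experiments of [1], which run a local algorithm on randomly sampled entries. It remains open whether the strict chain appears in the thresholds of a natural random measurement ensemble.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

We use the concave Mirsky inequality [12, Th. 1]. For $g\in\mathsf P$, complex matrices $X,Y$ of the same size, and every $s$,

$$\sum_{i\le s}\big|g(\sigma_i(X))-g(\sigma_i(Y))\big|\le\sum_{i\le s}g(\sigma_i(X-Y)).\tag{5}$$

Rectangular matrices are covered by padding with zeros. A jump of $g$ at zero is covered by applying (5) to $\min\{g(x),Lx\}$ and letting $L\to\infty$.

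Let $\mathcal X$ have tubal rank at most $r$. Applying (5) to the Fourier slices of $\mathcal X$ and $-\mathcal H$ gives

$$n_3\big(\Psi(\mathcal X+\mathcal H)-\Psi(\mathcal X)\big)\ge\operatorname{tl}_r^\psi(\mathcal H)-\operatorname{hd}_r^\psi(\mathcal H).$$

Equality holds when $-\mathcal X$ is the t-SVD of $\mathcal H$ truncated to $r$ terms. This proves Lemma 1.

In Lemma 2, either all terms vanish or $\sigma_{s+1}>0$. In the latter case, put $\lambda=g(\sigma_{s+1})/\sigma_{s+1}$. Then $g(\sigma_i)\le\lambda\sigma_i$ for $i\le s$ and $g(\sigma_i)\ge\lambda\sigma_i$ for $i>s$, which gives the claim. ∎

## APPENDIX B: PROOF OF THEOREM 1

Write $K=K(\mathsf A)$.

For part 1), assume that $\theta=\sup_{\phi\in\mathsf A}\theta_r^\phi$ is finite. The functions $g\in\mathsf P$ satisfying $\operatorname{hd}_r^g\le\theta\operatorname{tl}_r^g$ on $\mathcal N(\Phi)$ form a closed convex cone containing $\mathsf A$. This cone is invariant under dilation because $\mathcal N(\Phi)$ is a subspace. Hence it contains $K$.

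We prove part 2) in four steps.

*Step 1: Separation.* Fix $\psi\in\mathsf B$. The set $K$ is a closed convex cone in $\mathbb R^{(0,\infty)}$ with the product topology. By the Hahn–Banach theorem, there is a finite linear combination $\ell_0$ of point evaluations with $\ell_0\ge0$ on $K$ and $\ell_0(\psi)<0$.

Choose $\delta>0$ with $\ell_0(\psi)<-4\delta\psi(1)$, and add $2\delta g(1)$ to $\ell_0(g)$. By (2), we can make the coefficients rational while changing the value by at most $\delta g(1)$ for every $g\in\mathsf P$. Now multiply by an integer at least $1/\delta$ that clears denominators. We obtain nonempty lists of positive numbers $a_1,\dots,a_u$ and $b_1,\dots,b_v$, with repetitions allowed, such that

$$\ell(g)=\sum_{l=1}^v g(b_l)-\sum_{l=1}^u g(a_l)$$

satisfies

$$\ell(g)\ge g(1)\ \text{ for all }g\in K,\qquad\ell(\psi)<-\psi(1).\tag{6}$$

The second condition is open in $\psi$. By compactness, we can fix finitely many such functionals so that every $\psi\in\mathsf B$ satisfies (6) for at least one of them.

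*Step 2: One tensor for each functional.* For a given $\ell$, put

$$t=\max\{1,b_1,\dots,b_v\},\qquad q=\left\lfloor\frac{r(n_3-1)}{2u}\right\rfloor.$$

Choose $c\le1/(8ut)$ and $C\ge4u$ for all the fixed functionals. Since $n_3\ge2$ and $rn_3\ge C$,

$$\frac{rn_3}{8u}\le q\le\frac{rn_3}2,\qquad(R-r)t\le q,\qquad R\le2rn_3\le16uq.\tag{7}$$

We construct a tensor $\mathcal H_\ell$ with diagonal Fourier slices of order $2R+2qv\le(4+v)rn_3$. Its first slice contains $2R$ copies of $t$, followed by $2q$ copies of the list $b$.

In the other slices, we use only the diagonal positions $(i,j)$ with $i\le r$ and $2\le j\le n_3$. Pair $(i,j)$ with $(i,n_3+2-j)$ when these are distinct. If $n_3$ is even, pair the positions of the self-conjugate slice among themselves, leaving at most one over. There are $\lfloor r(n_3-1)/2\rfloor\ge qu$ pairs. For each $l$, put $a_l$ in both positions of $q$ unused pairs, and fill the remaining positions with zeros. The slices are conjugate symmetric, so $\mathcal H_\ell$ is real.

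At both orders $r$ and $R$, the copies of $a$ belong to the head and the copies of $b$ belong to the tail. Counting the copies of $t$ gives

$$(\operatorname{tl}_R^g-\operatorname{hd}_R^g)(\mathcal H_\ell)=2q\,\ell(g),$$

$$(\operatorname{tl}_r^g-\operatorname{hd}_r^g)(\mathcal H_\ell)=2q\,\ell(g)+2(R-r)g(t).$$

If $\ell(\psi)<-\psi(1)$, then the second identity, (2), and (7) show that

$$\operatorname{tl}_r^\psi(\mathcal H_\ell)<\operatorname{hd}_r^\psi(\mathcal H_\ell).\tag{8}$$

For $g\in K$, the first difference is at least $2qg(1)$, whereas

$$\operatorname{tl}_R^g(\mathcal H_\ell)\le(R+2qv)g(t)\le2q(8u+v)t\,g(1).$$

Let $\theta_0<1$ be the largest value of $1-1/((8u+v)t)$ over the fixed functionals. Then

$$\operatorname{hd}_R^g(\mathcal H_\ell)\le\theta_0\operatorname{tl}_R^g(\mathcal H_\ell)\qquad\text{for all }g\in K.\tag{9}$$

*Step 3: Combining the tensors.* Place the tensors $\mathcal H_\ell$ in disjoint diagonal blocks. Together they occupy the upper-left $k\times k$ corner of each slice, where $R\le k\le C_1rn_3$ and $C_1$ depends only on $\mathsf A,\mathsf B$. Take $C\ge2C_1$, so that $n\ge2k$. Let $V_1$ be their span.

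Since $K$ is invariant under dilation, (9) holds for all scalar multiples of $\mathcal H_\ell$. In a block-diagonal sum, head plus tail is additive, and the head is at most the sum of the heads. Hence (9) holds for every $\mathcal W\in V_1$.

*Step 4: Reducing the number of measurements.* We use the Gelfand width estimate of Carl and Defant [19]; see also [20, Th. 5.1]. For $0<\eta\le1$, there is a subspace $E\subset\mathbb R^{n\times n}$ of codimension at most $C_0n/\eta^2$ on which $\|Z\|_F\le\eta\|Z\|_*$. Here $C_0$ is an absolute constant.

Take $\varepsilon=(1-\theta_0)/2$ and $\eta=\varepsilon/(4\sqrt k)$. Let $V_2$ consist of the real tensors whose frontal slices all belong to $E$ and vanish on the $k\times k$ corner.

Let $Z$ be a Fourier slice of $\mathcal Z\in V_2$. Its real and imaginary parts belong to $E$ and have nuclear norm at most $\|Z\|_*$. Thus $\|Z\|_F\le\sqrt2\,\eta\|Z\|_*$, and

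$$\sum_{i\le2k}\sigma_i(Z)\le\sqrt{2k}\,\|Z\|_F\le\frac\varepsilon2\|Z\|_*.$$

It follows that $\sum_{i\le2k}\sigma_i(Z)\le\varepsilon\sum_{i>2k}\sigma_i(Z)$. Applying Lemma 2 to each slice gives

$$\operatorname{hd}_{2k}^g(\mathcal Z)\le\varepsilon\operatorname{tl}_{2k}^g(\mathcal Z)\qquad\text{for all }g\in\mathsf P.\tag{10}$$

Choose a surjective $\Phi$ with null space $V_1+V_2$, and consider $\mathcal H=\mathcal W+\mathcal Z$ with $\mathcal W\in V_1$ and $\mathcal Z\in V_2$. The tensors $\mathcal H$ and $\mathcal W$ have the same corner, so $\sigma_{ij}(\mathcal H)\ge\sigma_{ij}(\mathcal W)$. The Fourier slices of $\mathcal W$ have rank at most $k$, so Weyl's inequality gives $\sigma_{ij}(\mathcal H)\ge\sigma_{i+k,j}(\mathcal Z)$. Since $R\le k$,

$$\operatorname{tl}_R^g(\mathcal H)\ge\max\{\operatorname{tl}_R^g(\mathcal W),\ \operatorname{tl}_{2k}^g(\mathcal Z)\}.$$

For $g\in K$, inequalities (5), (9), and (10) now yield

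$$\operatorname{hd}_R^g(\mathcal H)\le\operatorname{hd}_R^g(\mathcal W)+\operatorname{hd}_R^g(\mathcal Z)\le(\theta_0+\varepsilon)\operatorname{tl}_R^g(\mathcal H).$$

Thus $\theta_R^\phi\le\theta:=\theta_0+\varepsilon<1$ for all $\phi\in\mathsf A$. Every $\mathcal H_\ell$ is a null tensor, so (8) gives $\theta_r^\psi>1$ for all $\psi\in\mathsf B$. Finally,

$$M\le\operatorname{codim}V_2\le\left(\frac{16C_0}{\varepsilon^2}+1\right)knn_3.$$

Since $k\le C_1rn_3\le(C_1/c)R$, enlarging $C$ gives $M\le CRnn_3$. ∎

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 2

*Proof of Theorem 2.* 1) Put $e_s(x)=\phi(x/s)/\phi(1/s)$. Since $\phi$ is saturating, $s\mapsto e_s$ extends continuously to the compact interval $[0,\infty]$, with $e_0=x^0$ and $e_\infty=x$.

The probability measures $\pi$ on $[0,\infty]$ form a weakly compact set, in which those with finite support in $(0,\infty)$ are dense. The map $\pi\mapsto\int e_s\,d\pi(s)$ is continuous into $\mathsf P$. Its image is therefore exactly $\{g\in K(\phi):g(1)=1\}$. Separating the masses at the two endpoints shows that $K(\phi)$ consists of the finite-valued functions (4). Corollary 1 gives the claim.

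2) Normalize $\phi'(0)=\psi'(0)=1$. By (3),

$$s\,\phi(x/s)=\mathbb E\min\{x,sT_\phi\}.$$

Hence a factorization $T_\psi\overset d=ST_\phi$ gives (4), with $\mu$ the law of $S$.

Conversely, assume (4). Then $b=0$ because $\psi(0+)=0$, and $a=0$ because $\psi(x)/x\to0$ at infinity. Dividing by $x$ and letting $x\downarrow0$ shows, by monotone convergence, that $\mu$ has mass one. For an independent $S$ with law $\mu$, we obtain $\psi(x)=\mathbb E\min\{x,ST_\phi\}$. Uniqueness in (3) gives the factorization.

3) If $\phi\sim\psi$, then $T_\psi\overset d=ST_\phi$ and $T_\phi\overset d=S'ST_\phi$, with independent factors. The characteristic function of $\log T_\phi$ is nonzero near the origin. There, the characteristic functions of $\log S$ and $\log S'$ have product one, so both have modulus one. Thus $S$ is constant and $\psi$ is a rescaling of $\phi$. The converse is immediate. ∎

*Proof of Corollary 2.* Let $U$ be uniform on $[0,1]$, let $W$ be standard exponential, and let $G$ have density $xe^{-x}$. All factors below are independent. Part 2) of Theorem 2 gives the successive comparisons:

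- A constant is a factor of every positive random variable.
- The law of $U$ is a mixture of the uniform laws on $\gamma^{-k}[1,\gamma]$, $k\ge1$.
- $\mathbb P(UG>x)=\int_x^\infty(y-x)e^{-y}dy=e^{-x}$.
- $\mathbb P(W/G>x)=\mathbb E e^{-xG}=(1+x)^{-2}$.
- If $T$ is the Geman cap, then $\mathbb P(T/U>x)=\int_0^1(1+ux)^{-2}du=(1+x)^{-1}$.

No two rows of Table I differ only by scale, so these comparisons are strict by part 3).

For $0<p<1$, the integral $\int_0^\infty\log(1+x/s)s^{p-1}ds$ is a finite positive multiple of $x^p$. Together with the two endpoint terms in (4), this shows that every $x^p$, $0\le p\le1$, dominates the logarithm. The dominance is strict because $K(x^p)$ contains only multiples of $x^p$.

Finally, let $T_\gamma$ be uniform on $[1,\gamma]$. The interval $[1,\gamma^k]$ is tiled by $k$ dilates of $[1,\gamma]$, which proves sufficiency in the SCAD statement. Conversely, suppose that $T_\delta\overset d=ST_\gamma$. Then $S$ is bounded away from zero and infinity, so complex moments of all orders factor. The moment

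$$\mathbb E\,T_\gamma^{z-1}=\frac{\gamma^z-1}{z(\gamma-1)}$$

vanishes at $z=2\pi\mathrm i/\log\gamma$. Hence $\delta^z=1$ at this point, and $\log\delta/\log\gamma$ is a positive integer. ∎

## APPENDIX D: PROOF OF THEOREM 3

1) We follow the fixed-point argument of [14]. The set $Q=\{g\in K(\psi):g(1)=1\}$ is nonempty, compact, and convex. The continuous map $g\mapsto g(2\,\cdot)/g(2)$ sends $Q$ into itself, so it has a fixed point $g$ by the Schauder–Tychonoff theorem. By (2), $g(2)=2^p$ for some $p\in[0,1]$, and therefore $g(2x)=2^pg(x)$. For $x>0$,

$$\int_1^2s^{-p}g(sx)\frac{ds}s=x^p\int_x^{2x}y^{-p}g(y)\frac{dy}y.$$

The last integral is positive and independent of $x$, because $y^{-p}g(y)$ is invariant under $y\mapsto2y$. The left side belongs to $K(\psi)$ as a pointwise limit of Riemann sums. Thus $\psi\preceq x^p$.

By Corollary 1, a power is dominated only by its own multiples. Hence the powers are maximal and pairwise incomparable, and every other penalty is strictly dominated.

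2) For $q\in B$, put $\varepsilon=\min_{p\in A}(2^p-2^q)^2>0$ and

$$\ell(g)=g(4)-2^{q+1}g(2)+(4^q-\varepsilon)g(1).$$

Then $\ell(x^p)=(2^p-2^q)^2-\varepsilon$. Since dilates of a power are multiples of it, $\ell$ is nonnegative on $K(\{x^p:p\in A\})$, while $\ell(x^q)<0$. The map $q\mapsto x^q$ is continuous from $[0,1]$ to $\mathsf P$. Thus $\{x^q:q\in B\}$ is a compact set disjoint from this cone. Part 2) of Theorem 1 and Lemma 1 complete the proof. ∎

## APPENDIX E: PROOF OF THEOREM 4

1) Let $\mathcal H\in\mathcal N(\Phi)\setminus\{0\}$. By Lemma 1,

$$D:=(\operatorname{tl}_R^{\rm id}-\operatorname{hd}_R^{\rm id})(\mathcal H)>0.$$

Hence $t=\max_j\sigma_{R+1,j}$ is positive. Let slice $j_*$ attain this maximum, and multiply $\psi$ by a constant so that $\psi(t)=t$. Then $0\le\psi(x)-x\le\kappa(\psi)t$ on $[0,t]$, and $\psi(x)\le x$ on $[t,\infty)$. Summing over all slices, we have

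$$(\operatorname{tl}_r^\psi-\operatorname{hd}_r^\psi)(\mathcal H)-D=\sum_{j,\,i>R}\big(\psi(\sigma_{ij})-\sigma_{ij}\big)+\sum_{j,\,r<i\le R}\big(\psi(\sigma_{ij})+\sigma_{ij}\big)-\sum_{j,\,i\le r}\big(\psi(\sigma_{ij})-\sigma_{ij}\big).$$

The first sum is nonnegative, since its singular values are at most $t$. Slice $j_*$ alone contributes at least $2(R-r)t$ to the second. In the third, slice $j_*$ contributes at most zero and each other slice contributes at most $r\kappa(\psi)t$. The right side is therefore at least

$$t\big(2(R-r)-\kappa(\psi)(n_3-1)r\big)\ge0.$$

Thus $\operatorname{tl}_r^\psi(\mathcal H)>\operatorname{hd}_r^\psi(\mathcal H)$, and Lemma 1 applies.

2) Put $N=(n_3-1)r$ and choose $0<x<t$ such that

$$N\left(\frac{\psi(x)}{\psi(t)}-\frac xt\right)>2(R-r)+1.$$

Let $k=2R+\lfloor Nx/t\rfloor+1\le2R+N$. Let $\mathcal H$ be the real tensor whose first Fourier slice is $tI_k$ and whose other Fourier slices are $\operatorname{diag}(xI_r,0)$. Then

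$$(\operatorname{tl}_R^{\rm id}-\operatorname{hd}_R^{\rm id})(\mathcal H)=(k-2R)t-Nx>0,$$

whereas

$$(\operatorname{tl}_r^\psi-\operatorname{hd}_r^\psi)(\mathcal H)=(k-2r)\psi(t)-N\psi(x)\le\left(2(R-r)+1+\frac{Nx}t\right)\psi(t)-N\psi(x)<0.$$

By Lemma 1 and homogeneity of the t-TNN, any operator with null space $\mathbb R\mathcal H$ has the required properties. ∎
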